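# Open Multi-Agent Systems: What Finite-State Gossip Can Decide under Arrivals and Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which yes-or-no questions a multi-agent system can answer while its members keep being renewed. Agents gossip in uniformly random pairs, leave without notice, and arrive with independent values drawn from an unknown distribution on a finite set. The question concerns that distribution. For large systems of fixed size, where each event is a replacement with probability $p$, we determine the optimal worst-case steady-state error rate of anonymous randomized finite automata, counting an abstention as half an error. If a Turing machine can answer the question consistently from a growing sample, and its yes- and no-instances can be arbitrarily close, this rate is $\min\{\frac12,\frac{p}{4(1-p)}\}$, and unlimited memory does not lower it. If no Turing machine can do so and $p$ is rational, the rate is $\frac12$. There is thus a sharp threshold at $p=\frac23$. The automata need only an upper bound on $p$ and may start with arbitrary memories. Their guarantee persists, most of the time, under adaptively chosen bounded arrival and departure rates, provided that the inflow stays uniformly below the threshold and the size varies by a bounded factor.

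## I. Introduction

A flock, a firm or a peer-to-peer network can outlast every one of its members. Such systems are *open*: agents join and leave while the collective process runs. Hendrickx and Martin [1] analyzed pairwise averaging in this setting. When each event is a replacement with probability $p$ and a gossip step otherwise, they found that the expected variance of a large system settles at $p$ times the variance of the arriving values. They also argued that exact answers are out of reach in open systems, and that it may be better to seek algorithms that are approximately right most of the time.

This raises a general question. What can an open system compute in that sense, and how often must its agents be wrong? Three obstacles stand in the way of the usual methods.

*No lasting member:* For constant $p$, an agent takes part in a bounded expected number of interactions. No leader stays long enough to direct a computation, and every departure removes information.

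*No initial time:* A system that runs forever will occasionally be corrupted by an unlikely sequence of events. A good steady state requires recovery from such events, without a clock or knowledge of the size.

*No known rate:* Information stored in the proportions of agents in different states is diluted by newcomers. If the arrival rate is unknown or varies, this loss cannot be offset by tuning a gain.

### A. Contribution

We consider all-to-all gossip, values in a finite set, and yes-or-no questions about their distribution $\theta$. We call a question *testable* if a Turing machine reading more and more samples of $\theta$ answers it correctly with probability tending to one. Examples are whether the variance exceeds a rational threshold, or whether two attributes are exactly independent. Section II gives the definitions.

Theorem 10 concerns the fixed-size system of [1], in steady state and in the limit of large size. For every testable question whose yes- and no-instances can be arbitrarily close, the optimal worst-case error rate of randomized finite automata is
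$$\min\Big\{\frac12,\ \frac{p}{4(1-p)}\Big\}.$$
The price of openness is therefore the same for a majority vote as for the hardest such question, and it cannot be reduced with more memory. For rational $p$, finite automata do no better than guessing on questions that are not testable.

The main step is Theorem 7, which constructs the automata in a more general model. The rates of arrival and departure may be bounded functions of the entire past, as long as the inflow stays uniformly below the threshold and the size varies by a bounded factor.

The construction rests on two ideas. First, we store numbers in the *direction* of a population average. Newcomers shrink this average but do not turn it, whatever their rate of arrival. Second, we use the fluctuations of the system to build a clock whose period grows with the size. This clock restarts the computation before the same fluctuations can corrupt it.

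As a consequence, the large-size steady state of finite-state open gossip is uncomputable in general when $p<\frac23$ (Corollary 11).

### B. Other works on open systems and on computation by gossip

Algorithms for open systems have been studied for specific tasks, such as the maximum [3] and the average [4]. Monnoyer de Galland and Hendrickx [2] bounded the accuracy of all averaging algorithms by tracing the flow of information backwards in time. Our lower bound uses their idea.

In closed systems, population protocols stably compute exactly the semilinear predicates [5]. On fixed graphs, finite automata decide rational linear inequalities between frequencies [6]. These results demand exactness at every size, whereas we allow errors and let the size grow. With a leader and a small probability of error, closed populations can simulate counter machines [7]. Fault-tolerant protocols are known for a bounded number of crashes [8], for threshold and modulo predicates under crashes [9], and for comparison under leaks with a growing number of states [10].

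Large closed populations can compute real numbers through their limiting differential equations [11], [12]. Differential equations can in turn simulate Turing machines [13], robustly and with polynomial vector fields [14], and even as bounded reaction-diffusion systems [15]. The results [12]–[15] start from prescribed initial data, and do not concern the steady state of a finite population under renewal.

We borrow the two-phase simulation of a discrete map from [13], [14]. Our registers adapt the copy-and-cancel rule of approximate majority [16], and our clock exploits noise-induced passage through a saddle-node [17]. Testability is a computable version of a notion studied in [18], [19].

## II. System Description

Time is continuous, and $n=n(t)$ agents are present at time $t$. Each agent holds a constant *value* in a finite set $\mathcal A$ and a *memory*; together they form its *state*. The values of the initial and arriving agents are independent, with a common distribution $\theta$ in the simplex $\Theta\subset\mathbb R^{\mathcal A}$. The initial memories are arbitrary and may depend on all the initial values. Four events can occur.

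*(a) Gossip*, at rate $n/2$: Two agents are drawn uniformly and independently. If they are distinct, each reads the other's state and updates its own memory.

*(b) Departure*, at rate $n\rho_d(t)$: A uniformly chosen agent leaves, without sending any message.

*(c) Arrival*, at rate $n\rho_a(t)$: An agent with a new value and a blank memory joins.

*(d) Replacement*, at rate $n\rho_r(t)$: A departure and an arrival occur together.

The rates are predictable processes, so they may depend on the whole past, including all states. We call $\rho=\rho_a+\rho_r$ the *inflow*. For positive integers $K,N$, the system is *$(\bar\rho,K,N)$-admissible* if at all times
$$\rho(t)\le\bar\rho,\qquad \rho_d(t)\le K,\qquad N\le n(t)\le KN .$$
The *fixed-size system* with parameter $p\in(0,1)$ has $\rho_a=\rho_d=0$ and
$$\rho=\frac{p}{2(1-p)} .$$
Each event is then a replacement with probability $p$, as in [1]. Note that $\rho<1$ exactly when $p<\frac23$.

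A *protocol* consists of a finite set of memories, a blank memory, an update rule and an answer map. The update rule uses the two states and private coins with rational biases. The answer map assigns to the state of agent $i$ an answer $y_i\in\{-1,0,1\}$, where $0$ is an abstention. A protocol does not depend on the size of the system or on $\theta$.

### Questions and quantities of interest

A *question* is a function $f:\Omega\to\{-1,1\}$ with $\Omega\subseteq\Theta$. It is *gapless* if $f^{-1}(1)$ and $f^{-1}(-1)$ are nonempty and at distance zero. Every nonconstant question on a connected set is gapless.

Under a protocol, the fixed-size system is a finite Markov chain. Two copies driven by the same events, coins and arriving values coincide once $n$ consecutive events have replaced all agents. There is thus a unique stationary law, under which the values are i.i.d. Taking expectations under this law, we define
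$$\mathrm{err}_n(\theta)=\mathbb E\Big[\frac1n\sum_i\frac{1-f(\theta)y_i}{2}\Big],\qquad 
\mathcal E(f,p)=\inf_{\text{protocols}}\ \sup_{\theta\in\Omega}\ \limsup_{n\to\infty}\ \mathrm{err}_n(\theta).$$
Always abstaining gives $\mathcal E\le\frac12$.

The question $f$ is *testable* if there is a computable map from finite sequences of values to $\{-1,1\}$ with the following property: for each $\theta\in\Omega$, its output on $M$ independent samples of $\theta$ equals $f(\theta)$ with probability tending to one as $M\to\infty$. Throughout, $|\cdot|$ is the Euclidean norm.

**Lemma 1 (Testable questions).** *The following are equivalent.*

*(i) $f$ is testable.*

*(ii) There is a computable sequence of rational polynomials $Q_m$ with $\liminf_m f(\theta)Q_m(\theta)>0$ for all $\theta\in\Omega$.*

*(iii) There is a computable $G:\mathbb N^{\mathcal A}\to\{-1,1\}$ and, for each $\theta\in\Omega$, an integer $M(\theta)\ge1$, such that $G(j)=f(\theta)$ whenever $j$ has sum $M\ge M(\theta)$ and $|j-M\theta|\le M^{2/3}$.*

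*Proof.* For (i)⇒(ii), let $Q_m$ be the expected output on $m$ samples.

For (ii)⇒(iii), compute a rational Lipschitz constant $L_m$ of $Q_m$ on $\Theta$. Given $j$ with sum $M\ge1$, take the largest $m\le M$ with $mL_m\le M^{1/3}$, or $m=1$ if there is none. Let $G(j)$ be the sign of $Q_m(j/M)$, with ties resolved as $1$. Then $m\to\infty$ with $M$. For large $M$, the condition $|j-M\theta|\le M^{2/3}$ implies $|Q_m(j/M)-Q_m(\theta)|\le1/m$.

For (iii)⇒(i), apply $G$ to the histogram of the sample and use Chebyshev's inequality. ∎

For example, any question defined by finitely many rational polynomial equalities and inequalities is testable. It suffices to evaluate each polynomial at $j/M$ and to treat results of modulus below $M^{-1/4}$ as zero. In contrast, whether a given coordinate of $\theta$ is rational is not testable, because a pointwise limit of polynomials has points of continuity.

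## III. Effect of Elementary Operations

In this section and the next, we fix a rational $\rho_0\in(0,1)$ and study a $(\bar\rho,K,N)$-admissible system with $\bar\rho\le\rho_0$ on the interval $[0,\sqrt N]$, for large $N$. We write
$$\nu=N^{-0.49},\qquad \Lambda=N^{0.1},\qquad T_0=(1-\rho_0)/2 .$$

Positive constants $c,C$ depend only on $\rho_0$ and on the parts of the protocol already chosen. Constants $c_K$, and those implicit in $O(\cdot)$, may also depend on $K$ and on the whole protocol. No constant depends on $\theta$, on the rates or on the initial memories.

An event holds *with overwhelming probability* (w.o.p.) if, for some $\epsilon>0$, it fails with probability at most $\exp(-N^\epsilon)$ for large $N$, with the same uniformity. When a martingale argument relies on a bound already proved w.o.p., we stop the process at the first violation of that bound.

Let $z(t)$ be the empirical distribution of the states. It makes jumps of size $O(1/N)$ at rate $O(N)$. Its expected rate of change is $\dot z+O(1/N)$, where
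$$\dot z=\mathcal Q(z)+\rho(t)\,(z_{\rm new}-z).$$
Here $z_{\rm new}$ is the law of a newcomer's state, and $\mathcal Q(z)$ is the change in the law of an agent's state when it meets a partner, both being drawn independently from $z$. Departures do not change $z$ in expectation. For a smooth function $\Phi(z)$, we call $\dot\Phi=D\Phi(z)\dot z$ its *drift*.

**Lemma 2 (Fluctuations).** *There is an adapted, absolutely continuous path $\tilde z$ such that, w.o.p.,*
$$\tilde z=z+O(\nu),\qquad \frac{d\tilde z}{dt}=\dot z+O(\nu).$$
*Moreover, the empirical distribution $\hat\theta$ of the values satisfies $\hat\theta=\theta+O(\nu)$ w.o.p.*

*Proof.* A martingale starting at $0$, with jumps at most $b$ and predictable quadratic variation at most $v$, reaches the level $a>0$ with probability at most $\exp(-a^2/(2v+2ab))$, see [20]. Hence w.o.p. the martingale part $\mathcal M$ of $z$ oscillates by at most $\nu$ on every unit interval. Integration by parts on these intervals gives
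$$I(t):=\int_0^te^{-(t-t')}d\mathcal M(t')=O(\nu).$$
The path $\tilde z=z-I$ has derivative $\dot z+I+O(1/N)$, which proves the first claim.

Fix $a\in\mathcal A$, and let $\Delta_k$ be the value of $\hat\theta_a-\theta_a$ after the $k$-th event other than gossip. Conditioning on the past and on the type of the next such event gives
$$\Delta_{k+1}=(1-\epsilon_k)\Delta_k+\xi_k,$$
where $\xi_k$ is centered and $O(1/N)$. We have $\epsilon_k=0$ for a departure and $1/(KN)\le\epsilon_k\le1$ otherwise. Among $3KN$ consecutive events, at least $KN$ are not departures, since the size stays in $[N,KN]$. The product of the $1-\epsilon_k$ over such a block is thus at most $e^{-1}$.

W.o.p. fewer than $N^2$ events occur. By the Azuma–Hoeffding inequality, w.o.p. $\Delta_0$ and all sums of at most $3KN$ consecutive $\xi_k$ have modulus at most $\nu$. In the solution of the recursion, the $\xi_k$ have monotone weights. Summing by parts in each block, and then summing a geometric series, gives $\Delta_k=O(\nu)$. ∎

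From now on, all quantities are evaluated along $\tilde z$, except in statements about jumps and in martingale arguments. A function with bounded first and second derivatives then obeys $d\Phi/dt=\dot\Phi+O(\nu)$. This is not enough to leave an unstable equilibrium, for which we use the next lemma.

**Lemma 3 (Escape).** *Let $t'\le t''$ be stopping times and $r>0$. Let $\Phi$ be a vector-valued function with bounded first and second derivatives near the states visited on $[t',t'')$. Suppose that on this interval:*

*(i) $\dot\Phi=A\Phi$ for a bounded matrix $A=A(t)$, and $\Phi^\top A\Phi\ge c|\Phi|^2$ when $|\Phi|\le r$;*

*(ii) when $|\Phi|\le N^{-1/3}$, jumps of $\Phi$ of size at least $c_K/N$ occur at rate at least $c_KN$.*

*Then w.o.p. $|\Phi|\ge r/2$ on $[t'+N^{0.2},t'')$.*

*Proof.* While $|\Phi|\le N^{-0.45}$, the expected rate of change of $|\Phi|^2$ is at least $c_K/N-O(|\Phi|/N)$. By optional stopping, from any stopping time, the expected wait until $|\Phi|$ exceeds $N^{-0.45}$ or $t''$ is reached is $O(N^{0.1})$. Repeated use of Markov's inequality bounds this wait by $N^{0.2}/2$ w.o.p.

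Along $\tilde z$, whenever $N^{-0.46}\le|\Phi|\le3r/4$, we have $d|\Phi|/dt\ge c|\Phi|-O(\nu)\ge c|\Phi|/2$. So $|\Phi|$ reaches $3r/4$ in a further time $O(\log N)$ and does not fall below it. ∎

We now describe the components of the protocol. A *signal* is a function of an agent's state with rational values in $[-1,1]$. We denote a signal and its population mean by the same letter. All memory variables are $0$ in the blank memory. In a gossip step they are updated simultaneously, from the states before the step and with independent coins. The lemmas below hold whatever else the protocol contains, so components may be connected in loops.

Let $k(t',t)=\exp\big(-\int_{t'}^t(1+\rho)\big)$, which lies between $e^{-2(t-t')}$ and $e^{-(t-t')}$.

**Lemma 4 (Product).** *Let $V_0,\dots,V_L$ be signals with values in $\{-1,0,1\}$. With finite additional memory one obtains a signal $W=[V_0,\dots,V_L]$ such that, w.o.p., for $t\ge\Lambda$,*
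$$W(t)=\int_{t-\Lambda<t_1<\dots<t_L<t}k(t_1,t)\,V_0(t_1)\prod_{l=1}^LV_l(t_l)\,dt_1\cdots dt_L+O(\nu).\tag{1}$$

*Proof.* Put $W_0=V_0$ and add variables $W_1,\dots,W_L\in\{-1,0,1\}$. In each gossip step, an agent sets $W_l$ to its own $W_{l-1}$ times its partner's $V_l$. The means satisfy
$$\dot W_l=-(1+\rho)W_l+W_{l-1}V_l .$$
Take $W=W_L$ and apply variation of constants $L$ times from time $t-\Lambda$. The initial terms are $O(\Lambda^Le^{-\Lambda})$. ∎

A *register* with $d\ge2$ channels is a variable that is either $0$ or a *token* $\pm e_l$, where the $e_l$ are the standard basis vectors of $\mathbb R^d$. It is driven by a $d\times d$ matrix $B$ of signals. Let $\eta=T_0^2/(48d)$ and $\mu=\eta/d$. The rule is as follows.

- An agent without a token copies its partner's token. If the partner has none, the agent draws a uniformly random token with probability $\eta$.
- An agent holding $\pm e_l$ takes one of three exclusive actions. With probability $\frac12$, it drops its token if the partner holds the opposite one. With probability $\eta$, it picks a channel $k$ uniformly and replaces its token by $\pm e_k$ times a random sign, whose mean is the partner's $B_{kl}$. Otherwise it keeps its token.

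**Lemma 5 (Register).** *The mean $X\in\mathbb R^d$ of a register satisfies*
$$\dot X=gX+\mu BX\tag{2}$$
*for a bounded scalar $g=g(t)$. W.o.p., for $t\ge2N^{0.2}$, we have $|X|\ge c$, and each $X_k$ makes jumps of size at least $1/(KN)$ at rate at least $cN$. The constant $c$ depends only on $d$ and $\rho_0$.*

*Proof.* Let $T_k$ be the fraction of agents holding $\pm e_k$, and $T=\sum_kT_k$. Cancellation removes each of $e_k$ and $-e_k$ at rate $(T_k^2-X_k^2)/8$, so it does not affect $\dot X$. This gives (2) with $g=1-T-\rho-\eta$, and
$$\dot T=(1-T-\rho)T+\eta(1-T)^2-\tfrac14\Big(\sum_kT_k^2-|X|^2\Big).$$
For $T\le T_0$ we get $\dot T\ge(1-\rho_0-\frac54T)T+\eta/4\ge\eta/4$. Hence $T\ge T_0$ after a bounded time.

Token holders then gossip at total rate at least $cN$. Given its partner's update, a token holder has two outcomes of probability at least $\eta/(2d)$ with different $k$-th coordinates: a token in channel $k$, and a token in another channel. At least one of them changes $X_k$, by a multiple of $1/n$. This proves the claim on jumps.

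The ratio $Z=X/T$ satisfies
$$\dot Z=\Big(\frac{\sum_kT_k^2-|X|^2}{4T}-\eta-\frac{\eta(1-T)^2}{T}\Big)Z+\mu BZ .$$
We have $\sum_kT_k^2\ge T^2/d$ and $\|\mu B\|\le\eta$. If $|Z|^2\le1/(2d)$, it follows that
$$Z^\top\dot Z\ge\Big(\frac{T}{8d}-\frac{3\eta}{T}\Big)|Z|^2\ge c|Z|^2 .$$
When $Z$ is small, the jumps of $X$ found above give jumps of $Z$ of the same order. Lemma 3 therefore bounds $|Z|$, and hence $|X|$, from below. ∎

The inflow appears in (2) only through the scalar $g$ and through the signals $B$. When $B=0$, the direction of $X$ has no drift, however the inflow varies.

**Lemma 6 (Clock).** *With finite memory one obtains signals $R_0,R_1$ for which the following holds w.o.p. There are stopping times $\tau_0<\tau_1<\cdots$, with $3N^{0.2}\le\tau_0\le2N^{0.4}$, that cut $[\tau_0,\sqrt N]$ into phases. Every phase lasts at most $N^{0.4}$, and every complete phase at least $N^{0.24}$. The phases are alternately rest and work phases for $R_0$, with the roles exchanged for $R_1$.*

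*In a rest phase for $R_j$ starting at $\tau_k$, we have $R_j\ge c$ from time $\tau_k+1$ on. In a complete work phase for $R_j$,*
$$-O(\nu)\le R_j(t)\le\frac{C}{(1+t-\tau_k)^2}+O(N^{-0.46})\qquad\text{for }\ \tau_k\le t\le\tau_{k+1}-N^{0.23}.\tag{3}$$

*Proof.* Take a two-channel register with mean $P=(P_0,P_1)$, driven by $B=\mathrm{diag}(0,W)$ with $W=[P_0,P_1]$. Set $R_j=[P_j,P_j]$. For $t\ge2N^{0.2}$, let $\varphi$ be a continuous argument of $P$, and $\sigma=\sin\varphi\cos\varphi$. Equation (2) gives
$$\dot\varphi=\mu W\sigma .$$
Hence $d\sigma/dt=\beta\sigma+O(\nu)$, where $\beta=\mu W\cos2\varphi$ has modulus at most $\frac14$. For $t'\le t$, this implies
$$\sigma(t')=\sigma(t)\,e^{-\int_{t'}^t\beta}+O\big(\nu e^{(t-t')/4}\big).$$
Substitute this and $P_0P_1=|P|^2\sigma$ in (1). For $t\ge3N^{0.2}$ we obtain $W=a\sigma+O(\nu)$ with $c\le a(t)\le C$. Therefore
$$\frac{d\varphi}{dt}=\mu a\sigma^2+O(\nu)\ \text{ along }\tilde z,\qquad \dot\varphi\ge c\sigma^2-O(\nu^2)\ \text{ at the true state.}\tag{4}$$

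By (4), $\varphi$ crosses odd multiples of $\pi/4$ only upwards. Let $\tau_0,\tau_1,\dots$ be the crossing times after $3N^{0.2}$. Between crossings, we measure $\varphi$ from the nearest multiple of $\pi/2$, so that $c\varphi^2\le\sigma^2\le\varphi^2$.

When $|\varphi|\le\sqrt\nu$, its speed is $O(\nu)$. A complete phase thus lasts at least $c_K/\sqrt\nu\ge N^{0.24}$. When $|\varphi|$ exceeds a sufficiently large multiple of $\sqrt\nu$, we have $d\varphi/dt\ge c\varphi^2$. Integrating forwards from $\tau_k$ and backwards from $\tau_{k+1}$ yields
$$|\varphi(t)|\le\frac{C}{1+t-\tau_k}+\frac{C}{1+\tau_{k+1}-t}+O(\sqrt\nu).$$
In each phase, one coordinate satisfies $P_j^2\ge|P|^2/2\ge c$, and we call the phase a rest phase for $R_j$. The square of the other coordinate is at most $C\varphi^2$. The roles alternate, and (1) gives the stated bounds on $R_0$ and $R_1$.

It remains to bound the wait for the next crossing. At the true state, put $\psi=N^{1/3}\varphi$ and $\Psi(\psi)=\arctan(\psi-b)$, where $b\ge2$ is a constant. Let $v/N$ be the rate of the predictable quadratic variation of $\varphi$. Then $v=O(1)$, and Lemma 5 gives $v\ge c_K$ when $|\psi|\le1$. The jumps of $\psi$ are $O(N^{-2/3})$. By (4) and Taylor's formula, the expected rate of change of $\Psi(\psi)$ is at least
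$$N^{-1/3}\Big(c\,\psi^2\Psi'(\psi)+\frac v2\Psi''(\psi)-o(1)\Big).$$
The bracket is bounded below by a positive constant in each of three regions.

- For $|\psi|\le1$, both $v$ and $\Psi''$ are bounded below.
- For $|\psi|\ge1$ and $\psi\le b$, we have $\Psi''\ge0$, and $\psi^2\Psi'$ is bounded below.
- For $\psi\ge b$, we have $|\Psi''|\le\Psi'$ and $\psi^2\Psi'\ge1$. It suffices to choose $b$ so that $cb^2$ exceeds the upper bound on $v$.

Since $\Psi$ is bounded, the expected wait from any stopping time is $O(N^{1/3})$. Repeated use of Markov's inequality bounds it by $N^{0.4}$ w.o.p. A union bound covers all phases. ∎

## IV. Systems with Varying Size and Rates

**Theorem 7.** *Let $f$ be testable, $\rho_0<1$ and $\kappa>0$. There is a protocol with the following property. For each $\theta\in\Omega$ and each $K$ there is $N_0$ such that, for every $(\bar\rho,K,N)$-admissible system with $\bar\rho\le\rho_0$ and $N\ge N_0$, and for arbitrary initial memories, the following holds with probability at least $1-1/N$. At all but a fraction $N^{-1/200}$ of the times in $[0,\sqrt N]$,*

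*(i) at most a fraction $\kappa$ of the agents answer $-f(\theta)$;*

*(ii) at most a fraction $\bar\rho+\kappa$ of the agents abstain.*

*If the map $G$ of Lemma 1 is computable in space $O(\log M)$, then $N_0$ can be taken polynomial in $M(\theta)$, for fixed $K$.*

### A. Running a computation in a register

We first express the computation as a differential equation. Write $\langle x\rangle=(1+|x|^2)^{1/2}$. The following lemma is proved in the Appendix.

**Lemma 8 (Program).** *If $f$ is testable, there are a rational polynomial map $F:\mathbb R^m\times\Theta\to\mathbb R^m$, constants $\delta,C>0$, and numbers $s(\theta)\ge2$ with the following property. For $\theta\in\Omega$, every absolutely continuous path on an interval $[0,s_{\max}]$ with*
$$|x(0)|\le\delta,\qquad\Big|\frac{dx}{ds}-F(x,\theta)\Big|\le\frac{\delta}{\langle x\rangle^2}$$
*satisfies $x_1\ge s-1$ and $\langle x\rangle\le C(1+s)$. It also satisfies $f(\theta)x_2\ge s/2$ for $s\ge s(\theta)$. If $G$ is computable in space $O(\log M)$, then $s(\theta)$ is polynomial in $M(\theta)$.*

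Let $\ell\ge1$ and $E$ bound the degrees of $F$ in $x$ and in $\theta$. Choose an even integer $D$ with
$$D\ge2\ell+2,\qquad \frac{D+4}{D-\ell+1}\le1.1 .$$
A *processor* is a register with channels $0,\dots,m$ and mean $X$. It represents the vector
$$x=(X_1,\dots,X_m)/X_0 .$$
To each monomial $x_{i_1}\cdots x_{i_r}\theta_{a_1}\cdots\theta_{a_{r'}}$ of $F$, we associate the product signal
$$\big[\,1,\ \underbrace{X_{i_1},\dots,X_{i_r},X_0,\dots,X_0}_{D\text{ factors}},\ \underbrace{\hat\theta_{a_1},\dots,\hat\theta_{a_{r'}},1,\dots,1}_{E\text{ factors}}\,\big],$$
where $\hat\theta_a$ is the indicator of the value $a$. Let $H$ be the vector obtained from $F$ by replacing each monomial with its signal. The register is driven by
$$B_{00}=R,\qquad B_{k0}=\alpha H_k\quad(1\le k\le m),$$
with all other entries zero. Here $R$ is one of the two clock signals, and $\alpha>0$ is a small rational number, so that the $\alpha H_k$ are signals. Below, $c$ and $C$ do not depend on $\alpha$.

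**Lemma 9 (Processor).** *There are $\alpha,c_1>0$ such that the following holds w.o.p., for $\theta\in\Omega$ and $N$ larger than a polynomial in $s(\theta)$. Consider a complete phase $[\tau_k,\tau_{k+1}]$ with $k\ge1$. On $[\tau_k+2N^{0.2},\tau_{k+1}-N^{0.23}]$, we have $|X_1X_2|\le c_1/2$ if it is a rest phase for $R$, and $f(\theta)X_1X_2\ge c_1$ if it is a work phase.*

*Proof.* Since $c\le|X|\le C$, the quantity $|X_0|=|X|/\langle x\rangle$ is of order $1/\langle x\rangle$. The scalar $g$ in (2) cancels in the ratios, and
$$\frac{dx}{dt}=\mu(\alpha H-Rx)+O(\nu\langle x\rangle^2).\tag{5}$$

*Rest phases.* The ratio $\xi=X_0/|X|$ satisfies
$$\dot\xi=\mu\Big(R(1-\xi^2)-\alpha\xi\sum_{k\ge1}H_k\frac{X_k}{|X|}\Big)\xi .$$
One time unit into the phase we have $R\ge c$, and $|H|\le C$ always. For small $\alpha$, the bracket is thus bounded below by a positive constant when $|\xi|\le\frac12$. By Lemmas 3 and 5, $|\xi|\ge\frac14$ after a further time $N^{0.2}$. Equation (5) then contracts $x$. From $2N^{0.2}$ after the start of any rest phase until its end,
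$$|x|\le C\alpha,\qquad|dx/dt|\le C\alpha,\qquad|X_1X_2|\le C\alpha^2.\tag{6}$$

*Work phases: growth of $x$.* Move the time origin to the start of the phase. Then (6) holds on $[-\Lambda,0]$. We consider the times covered by (3), which satisfy $t\le N^{0.4}$, and we first argue up to the time at which $\langle x\rangle^{D+4}$ reaches $N^{0.45}$.

Since $R\ge-O(\nu)$, equation (5) gives $|x|\le C\alpha(1+t)$. Combining this with (3) and (5) gives $|dx/dt|\le C\alpha$. Hence $\langle x(t-u)\rangle$ and $\langle x(t)\rangle$ differ by a factor of at most $C(1+u)$ for $0\le u\le\Lambda$.

On the domain of integration in (1), with $L=D+E$, define the measure
$$d\pi_t=k(t_1,t)\prod_{l=1}^DX_0(t_l)\,dt_1\cdots dt_L .$$
It is positive, because $X_0$ keeps its sign and $D$ is even. Let $w(t)$ be its mass. The exponential bounds on $k$ give, for each fixed $q\ge0$,
$$w(t)\ge c\langle x(t)\rangle^{-D},\qquad\int(1+t-t_1)^q\,d\pi_t\le C\langle x(t)\rangle^{-D}.\tag{7}$$
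By Lemmas 2 and 4, the signal of a monomial has mean
$$\theta_{a_1}\cdots\theta_{a_{r'}}\int x_{i_1}(t_1)\cdots x_{i_r}(t_r)\,d\pi_t+O(\nu).\tag{8}$$
The measure $\pi_t$ is the same for all monomials. This is why the unknown inflow will only change the speed of the computation.

From (7) and (8), $|H|\le C\langle x\rangle^{\ell-D}+O(\nu)$. Since $\nu\langle x\rangle^{D+4}\le N^{-0.04}$, equation (5) gives $d\langle x\rangle/dt\le C\alpha\langle x\rangle^{\ell-D}$. By the choice of $D$,
$$\langle x\rangle^{D+4}\le C(1+\alpha t)^{1.1}\le CN^{0.44}.\tag{9}$$
The level $N^{0.45}$ is therefore never reached.

*Work phases: accuracy.* Put $t_\alpha=\alpha^{-2/3}$. For $t\le t_\alpha$ we have $|x|\le C\alpha^{1/3}$. For $t\ge t_\alpha$, equations (3), (5) and (9) give
$$\Big|\frac{dx}{dt}-\mu\alpha H\Big|\le\frac{Ct^{-2}(1+\alpha t)^{1.1}+O(N^{-0.02})}{\langle x\rangle^{D+2}}\le\frac{C\alpha^{4/3}}{\langle x\rangle^{D+2}}.\tag{10}$$
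Since $D-\ell\ge\ell+2$, we obtain $|dx/dt|\le C\alpha\langle x\rangle^{-\ell-2}$ for $t\ge t_\alpha$. The same bound holds on $[-\Lambda,t_\alpha]$, where $x$ is bounded.

Replacing each $x_{i_l}(t_l)$ by $x_{i_l}(t)$ in (8) thus changes the integrand by at most $C\alpha(1+t-t_1)^{2\ell+2}\langle x(t)\rangle^{-2}$. By (7),
$$|H-wF(x,\theta)|\le C\alpha\langle x\rangle^{-D-2}+O(\nu).\tag{11}$$
Introduce the new time $s=\mu\alpha\int_{t_\alpha}^tw$. Equations (7) and (9)–(11) yield
$$\Big|\frac{dx}{ds}-F(x,\theta)\Big|\le\frac{C\alpha^{1/3}}{\langle x\rangle^2},$$
and $|x|\le C\alpha^{1/3}$ at $s=0$. For small $\alpha$, Lemma 8 applies. Once $s\ge s(\theta)$,
$$f(\theta)X_1X_2=|X|^2\,\frac{f(\theta)x_1x_2}{\langle x\rangle^2}\ge c_1,$$
with $c_1$ independent of $\alpha$ and $\theta$.

As $ds/dt\ge c\alpha(1+s)^{-D}$, the value $s(\theta)$ is reached by time $O(s(\theta)^{D+1})$. This is less than $N^{0.2}$ when $N$ exceeds a polynomial in $s(\theta)$. Finally, we take $\alpha$ small enough that the last bound in (6) is at most $c_1/2$. ∎

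### B. Spreading the answer

*Proof of Theorem 7.* We may assume that $\rho_0$ and $\kappa$ are positive rationals. The protocol contains one clock and two processors, driven by $R_0$ and $R_1$ respectively. Let $h$ be the average of their two signals $[X_1,X_2]$.

In every phase, one processor works while the other rests. By Lemmas 4 and 9, there is $h_0>0$ such that, w.o.p.,
$$f(\theta)h\ge h_0\quad\text{on }[\tau_k+3N^{0.2},\ \tau_{k+1}-N^{0.23}]\tag{12}$$
for every complete phase with $k\ge1$.

The answer $y$ is one more memory variable. Let $\zeta=\min\{\kappa/2,T_0\}$, and let $\gamma>0$ be a small rational number.

- An abstaining agent copies its partner's answer. If the partner also abstains, the agent draws a uniform sign with probability $\gamma$.
- An agent with answer $y\ne0$ abstains with probability $\zeta(1-yh')/2$, where $h'$ is its partner's signal $h$. It reverses its answer with probability $\gamma$, and otherwise keeps it.

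Let $Y_\pm$ be the fractions answering $\pm1$, and $Y=Y_++Y_-$. Then
$$\dot Y_\pm=\Big(1-Y-\rho-\frac{\zeta(1\mp h)}2\Big)Y_\pm+\frac\gamma2(1-Y)^2\pm\gamma(Y_--Y_+).$$
If $Y\le1-\bar\rho-\zeta$, then $\dot Y\ge\gamma\zeta^2$. After a time $O(1)$ we therefore have $Y\ge1-\bar\rho-\zeta\ge T_0$, which gives (ii).

Suppose that $f(\theta)=1$; the other case is symmetric. The ratio $r=Y_-/Y$ satisfies
$$\dot r=-\zeta h\,r(1-r)+\gamma(1-2r)\Big(1+\frac{(1-Y)^2}{2Y}\Big).$$
Under (12), we have $\dot r\le-\gamma/2$ for $r\ge\frac34$. For $\zeta\le r\le\frac34$, we have $\dot r\le-\zeta^2h_0/4+2\gamma/T_0$, and we choose $\gamma$ to make this negative. Then $r\le\zeta$ after a time $O(1)$, for as long as (12) holds. This gives (i). The margin between $\zeta$ and $\kappa$ absorbs the difference between $\tilde z$ and $z$.

Both conclusions thus hold outside the time before $\tau_1$, the last incomplete phase, and a time $2N^{0.23}$ in each other phase. There are at most $N^{0.26}$ complete phases, so the excluded time is $O(N^{0.49})$. For large $N$, this is less than a fraction $N^{-1/200}$ of $\sqrt N$.

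The required size depends on $\theta$ only through Lemma 9. Together with Lemma 8, this proves the last statement. ∎

## V. Fixed-Size System with Random Replacement

### A. Optimal error

**Theorem 10.** *Consider the fixed-size system with parameter $p\in(0,1)$.*

*(i) If $f$ is testable and gapless, then*
$$\mathcal E(f,p)=\min\Big\{\frac12,\ \frac{p}{4(1-p)}\Big\}.$$
*For each $p_0<\frac23$ and $\epsilon>0$, a single protocol comes within $\epsilon$ of this value for all $p\le p_0$. The lower bound also holds for agents with unlimited memory who know $n$, $p$ and the schedule of events, the stationary error being replaced by the upper limit of the expected error as $t\to\infty$.*

*(ii) If $f$ is not testable and $p$ is rational, then $\mathcal E(f,p)=\frac12$.*

*Proof. Upper bound in (i).* For $p\ge\frac23$, the agents can always abstain. For $p\le p_0<\frac23$, apply Theorem 7 with $\rho_0=p_0/(2(1-p_0))$, $\bar\rho=\rho$, $K=1$ and $N=n$, starting from the stationary law. By stationarity, $\mathrm{err}_n(\theta)$ is the expected time average of the error over $[0,\sqrt n]$. Hence
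$$\limsup_{n\to\infty}\mathrm{err}_n(\theta)\le\kappa+\frac{\rho+\kappa}2=\frac{p}{4(1-p)}+\frac{3\kappa}2 .$$

*Lower bound in (i).* Give each newcomer the position of the agent it replaces. Starting from position $i$ at time $t$, explore the schedule backwards, with only $i$ active at first. A gossip step between an active and an inactive position activates the latter. A replacement at an active position deactivates it and records the agent that arrived there.

When $j$ positions are active, each activates another at rate $(n-j)/n\le1$ and is deactivated at rate $\rho$. The exploration can therefore be coupled inside a branching process with birth rate $1$ and death rate $\rho$. That process dies out with probability $q=\min\{1,\rho\}$.

Given $\epsilon\in(0,q)$, there are thus $J$ and $u$, independent of $n$, such that with probability at least $q-\epsilon$ the exploration ends within time $u$ and records at most $J$ agents. This event depends only on the schedule. On it, for $t\ge u$, the answer $y_i(t)$ is determined by the schedule, the coins and the recorded agents' values.

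Since $f$ is gapless, there are $\theta,\theta'$ with $f(\theta)=1$ and $f(\theta')=-1$ whose total variation distance is at most $\epsilon/J$. Given a schedule in the above event, the expectations of $y_i(t)$ under $\theta$ and $\theta'$ differ by at most $2\epsilon$. The two conditional errors then sum to at least $1-\epsilon$.

For every $n$ and every $t\ge u$, the two expected errors thus sum to at least $(q-\epsilon)(1-\epsilon)$. Letting $\epsilon\to0$ gives the lower bound $q/2$. No restriction on memory was used.

*Proof of (ii).* Suppose that $\mathcal E(f,p)<\frac12$. Then some protocol has $\limsup_n\mathrm{err}_n(\theta)<\frac12$ for all $\theta\in\Omega$.

Start this protocol with $n$ blank memories. Since $p$ is rational, the expected mean answer after a given number of events is a computable rational polynomial in $\theta$. Each block of $n$ events replaces all agents with probability at least $(p/n)^n$. Events occur at a constant rate, so the chain observed at events has the same stationary law as the continuous-time chain.

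By the coupling of Section II, we can therefore compute a number of events after which this polynomial is within $1/n$ of the stationary mean answer, for every $\theta$. Call the resulting polynomial $Q_n$. The stationary mean answer is $f(\theta)(1-2\,\mathrm{err}_n(\theta))$, so $\liminf_nf(\theta)Q_n(\theta)>0$. By Lemma 1, $f$ is testable. ∎

**Interpretation.** In a large system, an agent takes part in $1/\rho$ gossip steps on average during its stay. The threshold $p=\frac23$ is the point where this number equals one. Below the threshold, a fraction $\rho$ of the agents have heard from only a few others, directly or indirectly, and can do no better than guess on close instances. Theorem 10 says that these agents account for the entire optimal error. Almost all other agents can hold the right answer, although computing it takes far longer than their lifetimes.

### B. Predicting the steady state

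For pairwise averaging, the expected variance follows from a two-dimensional linear system [1]. No effective description of the large-size limit can cover all finite-state rules.

**Corollary 11.** *Fix $p\in(0,\frac23)$. There is a single protocol with binary values that has the following property. For every $k\ge2$, when $\theta=(\frac1k,1-\frac1k)$ and $n$ is sufficiently large, the stationary expected mean answer exceeds $(1-\rho)/2$ if the $k$-th Turing machine halts, and is below $-(1-\rho)/2$ otherwise.*

*Proof.* This question is testable: from $M$ samples, estimate $k$ by rounding the inverse of the empirical frequency, and run the $k$-th machine for $M$ steps. Apply the upper bound in the proof of Theorem 10 with $\kappa<(1-\rho)/6$. ∎

This does not decide the halting problem, because the size from which the answer is correct has no computable bound in terms of $k$.

## VI. Conclusions

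For all-to-all gossip with finitely many possible values, we have determined which questions a large open system of finite automata can answer in steady state, and the exact worst-case error on gapless questions. Below the threshold $p=\frac23$, renewal leaves a fixed fraction of agents uninformed, but every testable question remains within reach. The same automata tolerate adaptive arrival and departure rates under the bounds of Theorem 7.

The protocol establishes a limit and is not meant for implementation: its number of states and the required sizes are very large. The proof also relies on the uniform choice of partners and of departing agents, and it does not cover the growing system of [1] with constant arrival probability. It remains open whether the same error rate is optimal in that system, and what replaces the threshold when gossip is restricted to a graph.

## Appendix: Proof of Lemma 8

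In this appendix, implicit constants depend only on the machine below and on $|\mathcal A|$. In particular, they do not depend on $\delta$, which is a sufficiently small rational number.

*The machine.* Counter machines compute every computable function [21]. Coding the control state by counters with values $0$ or $1$, we can write the successive configurations of such a machine as
$$U_{i+1}=U_i+\Delta(\mathbf 1_{U_i>0}),\qquad U_i\in\mathbb N^k,\qquad\Delta:\{0,1\}^k\to\{-1,0,1\}^k .$$
Extend $\Delta$ multilinearly. Its coordinates then have modulus at most $1$ on $[0,1]^k$.

Our machine runs through stages $M=1,2,\dots$. In stage $M$, for every $j\in\mathbb N^{\mathcal A}$ with sum $M$, it computes $G(j)$ and writes $j$ in a block $J$ of counters. It then *reports* $j$ in three steps. During these steps the block $J$ is frozen, and one of two flag counters, labelled $+$ or $-$ according to $G(j)$, takes the successive values $0,1,1,0$. Both flags are zero at all other times.

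*The vector field.* Put $\Gamma=(1+x_1^2)/\delta$ and $b=|\mathcal A|+1$, and let primes denote $d/ds$. For a polynomial $q$, the *gate* $g[q]$ is an additional coordinate obeying
$$g'=\Gamma^3q\,g(1-g)+\tfrac12-g .$$
The other coordinates are $x_1,x_2,o_1,o_2,S\in\mathbb R$ and $u,v\in\mathbb R^k$. They obey
$$\begin{aligned}
x_1'&=1,\qquad o_1'=-o_2,\qquad o_2'=o_1,\\
v'&=\Gamma\,g[o_2-\tfrac12]\,\Big(u+\Delta\big(g[u_1-\tfrac12],\dots,g[u_k-\tfrac12]\big)-v\Big),\\
u'&=\Gamma\,g[-o_2-\tfrac12]\,(v-u),\\
S'&=\big(g[u_+-\tfrac12]-g[u_--\tfrac12]\big)\;g\big[b^2-|u_J-(\mathbf 1^\top u_J)\theta|^2\big],\\
x_2'&=2g[S]-1 .
\end{aligned}$$
The nominal initial point has $x_1=x_2=S=0$, $o=(1,0)$, $u=v=U_0$, and all gates equal to $\frac12$. Translating this point to the origin defines $F$ and leaves $x_1,x_2$ unchanged.

Consider a perturbed path as in the lemma. The perturbation is at most $1/\Gamma$. Since $x_1'\ge\frac12$, its total integral is $O(\delta)$. Hence
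$$x_1=s+O(\delta),\qquad o=(\cos s,\sin s)+O(\delta).$$
Call $[2\pi i,2\pi(i+1)]$ *cycle* $i$. On it, $1/\Gamma$ is of order $\epsilon_i=\delta/(1+i^2)$, and $\sum_i\epsilon_i=O(\delta)$.

*The gates.* The perturbation is below $\frac14$, so every gate stays in $[0,1]$. Suppose that $q\le-\frac18$ on a subinterval of cycle $i$. There,
$$(1-g)'\ge\tfrac7{64}\Gamma^3(1-g)+\tfrac18\quad\text{if }g\ge\tfrac78,\qquad\quad g'\le-\tfrac1{64}\Gamma^3g+\tfrac34\quad\text{if }g\le\tfrac78 .$$
Thus $g=O(\epsilon_i^3)$ after a delay $O(\epsilon_i^3\log(1/\epsilon_i))\le\epsilon_i^2$. By symmetry, $q\ge\frac18$ forces $g=1-O(\epsilon_i^3)$ after the same delay.

*The counters.* When a coordinate of $v-u$ has modulus above $1$, only the perturbation can increase that modulus. So all these coordinates stay in $[-2,2]$, and $u,v$ move by $O(\epsilon_i)$ during a gate delay.

Assume that each coordinate of $u(2\pi i)$ is within $\frac14$ of that of $U_i$, and set
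$$u^*=u(2\pi i)+U_{i+1}-U_i .$$
In the first half of the cycle, $-o_2-\frac12\le-\frac18$, so $u$ moves by $O(\epsilon_i)$. After a gate delay, the target $u+\Delta(\cdots)$ of $v$ therefore equals $u^*+O(\epsilon_i)$. On the middle third of this half-cycle, $o_2-\frac12\ge\frac18$, so the gain $\Gamma g[o_2-\frac12]$ has integral of order $1/\epsilon_i$. Hence $v=u^*+O(\epsilon_i)$ at mid-cycle.

In the second half the roles are exchanged. The vector $v$ moves by $O(\epsilon_i)$, and $u$ is brought to $u^*+O(\epsilon_i)$. Consequently
$$u(2\pi(i+1))-U_{i+1}=u(2\pi i)-U_i+O(\epsilon_i).$$
These errors sum to $O(\delta)$, so the assumption holds for all $i$ by induction. Throughout cycle $i$, moreover, $u$ stays within $O(\delta)$ of the segment from $U_i$ to $U_{i+1}$. All coordinates grow at most linearly, which gives $\langle x\rangle\le C(1+s)$.

*The answer.* In a cycle outside a report, $S$ changes by $O(\epsilon_i)$. During a report of $j$ in stage $M$, starting at cycle $i$, it changes by $G(j)\omega_j+O(\epsilon_i)$, where $0\le\omega_j\le6\pi$. The gate estimates give
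$$\omega_j\ge1\quad\text{if }|j-M\theta|\le b-1,\qquad\quad\omega_j=O(\epsilon_i)\quad\text{if }|j-M\theta|\ge b+1 .$$
Rounding $M\theta$ shows that each stage contains a vector $j$ of the first kind. Each stage contains only $O(1)$ vectors with $|j-M\theta|<b+1$.

Increase $M(\theta)$, if necessary, so that $M(\theta)^{2/3}\ge b+1$. Up to errors whose sum over the whole run is $O(\delta)$, each stage $M<M(\theta)$ changes $S$ by $O(1)$. Each later stage increases $f(\theta)S$ by at least $1$, and none of its reports decreases it. Hence $f(\theta)S\ge1$ at all times after stage $C_0M(\theta)$, for a constant $C_0$.

Let $i(\theta)$ be the number of machine steps needed to finish that stage. After cycle $i(\theta)$ we have $f(\theta)x_2'\ge\frac34$, while $|x_2'|\le2$ at all times. Thus $f(\theta)x_2\ge s/2$ for $s\ge s(\theta)$, where $s(\theta)$ is a constant multiple of $i(\theta)$.

Finally, suppose that $G$ is computable in space $O(\log M)$. That computation takes polynomially many steps in $M$, and the two halves of its tape are coded by integers polynomial in $M$. Each of its steps then costs polynomially many counter steps. So $i(\theta)$ and $s(\theta)$ are polynomial in $M(\theta)$. ∎
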